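# Which small areas admit root-n accurate prediction intervals when covariates have Laplace-type errors?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Fay–Herriot model with normal random effects and sampling errors, in which $d$ covariates of unknown distribution are observed with elliptical Laplace-type errors. We ask how close to nominal the coverage of a prediction interval can be, given the data from the target area and from all other areas. We find the local minimax rate over Hölder classes, for intervals and for unions of at most $N$ intervals. The rate depends on what is observed in the target area. For one covariate and one interval, it is nonparametric when the direct estimate lies inside a certain band, and is $n^{-1/2}$ when it lies strictly outside. The probability of the band has an explicit bound that does not involve the covariate distribution. The parametric rate comes from an unequal division of the level between the two tails. It needs no smoothness of the covariate distribution, but generally costs length. With $d$ noisy covariates, the rate $n^{-1/2}$ is attainable for all observations and parameter values if and only if $N>1+d/4$.

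**Keywords:** Conditional coverage; deconvolution; Fay–Herriot model; Markov moment problem; minimax rate.

## 1 Introduction

The model of Fay and Herriot (1979) improves a direct survey estimate $Y$ of a small area characteristic $T$ by regressing $T$ on covariates. Some covariates, say $Q$, are recorded exactly. Others, say $X$, may be available only through a noisy version $W$; see Ybarra and Lohr (2008). Datta, Delaigle, Hall and Wang (2018), henceforth DDHW, left the distribution of a scalar $X$ unspecified. They estimated the law of $T$ given $(Q,W,Y)=(q,w,y)$ by deconvolution, and used its quantiles as prediction limits.

For Laplace-type errors, DDHW reported a nonparametric rate at $w=0$ and the parametric rate elsewhere, and remarked that they had no explanation for the difference. That distinction cannot hold, because their procedure is unchanged by a shift of the origin of $W$ (see Section 3.3). It does suggest a question. An interval has two endpoints but only one coverage constraint, and DDHW leave open how the level $\alpha$ is divided between the tails. Can this freedom make coverage more accurate than the estimated quantiles are, and for which areas?

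We answer this question for normal random effects and sampling errors, and measurement errors with characteristic function $(1+|t|^2)^{-\gamma/2}$. Call the law that $T$ would have if $X$ were equal to $w$ the *face-value law*. With one noisy covariate, coverage can be root-$n$ accurate if one of the two one-sided face-value intervals overcovers, and cannot be if both undercover. The interval to use is the one that has probability $1-\alpha$ under both the true and the face-value law. The optimal rate therefore does depend on $w$, though for a different reason from the one proposed.

More generally, we treat $d$ noisy covariates and unions of at most $N$ intervals. If $X$ has a density of Hölder smoothness $s$, and $\ell=s+\gamma$, the minimax exponent of the coverage error is
$$
\min\Big(\frac12,\ \frac{\ell+m_*}{2\ell+d}\Big),\qquad m_*=2N-2\ \text{ or }\ 2N-1 .
$$
An explicit criterion on $(q,w,y)$ selects the value of $m_*$, apart from borderline points. Thus a fixed number of intervals removes the effect of dimension on the rate.

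Parametric rates are known for *marginal* coverage in measurement error models (Jiang and Ma, 2024); see Kim and Sen (2026) for marginal coverage in empirical Bayes problems. Conditional coverage is harder. It cannot be guaranteed usefully without assumptions (Vovk, 2012; Barber et al., 2021), and Xie (2026) gives a logarithmic lower bound for intervals in the normal means problem with an unknown prior. In regression, Ohn (2026) obtains the usual dimension-dependent rate among sets of nearly minimal volume, and notes that sets with a growing number of pieces can be calibrated without data. We bound the number of pieces instead of the volume, as Liang et al. (2026) do in another coverage problem. Carroll et al. (2009) obtain parametric rates for point prediction when the new covariate has a sufficiently smoother error than the training covariates. Here all measurement errors have the same law.

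Section 2 describes the model and the procedure, and Section 3 states the results. They are proved in Section 4 and in two appendices.

## 2 Model and estimators

### 2.1 Model and data

For $1\le j\le n$ we observe $(Q_j,W_j,Y_j)$, where
$$
Y_j=T_j+\epsilon_j,\qquad T_j=\beta_0+\beta_1^TX_j+\beta_2^TQ_j+V_j,\qquad W_j=X_j+U_j . \tag{2.1}
$$
All the $Q_j,U_j,V_j,X_j,\epsilon_j$ are independent. The $X_j$ have an unknown distribution $G$ on $\mathbb R^d$, the $Q_j$ are identically distributed, $V_j\sim N(0,\sigma_V^2)$, and $\epsilon_j\sim N(0,\tau_j)$ with $\tau_j$ known. The parameter $\theta=(\beta_0,\beta_1,\beta_2,\sigma_V^2)$ is unknown. The $U_j$ have density $f_U$ and characteristic function
$$
\phi_U(t)=(1+|t|^2)^{-\gamma/2},\qquad \gamma>d\ \text{ known}. \tag{2.2}
$$
A linear change of coordinates covers $(1+t^T\Sigma t)^{-\gamma/2}$ with known positive definite $\Sigma$. When $\gamma=d+1$ we have $f_U(u)\propto e^{-|u|}$. When $d=1$ and $\gamma=2r$ we obtain the $r$-fold Laplace convolutions used by DDHW.

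The target area is a further independent draw from (2.1), with sampling variance $\tau>0$ and observed values $(q,w,y)$. Fix $\alpha\in(0,1/2)$ and put $p=1-\alpha$. The coverage error of a data-driven Borel set $\tilde C$ is
$$
\mathrm{err}(\tilde C)=P(T\in\tilde C\mid Q=q,W=w,Y=y,\text{ data})-p .
$$
Any auxiliary randomisation counts as part of the data.

Given also $X=x$, the law of $T$ is $N\{\mu+\sigma b^T(x-w),\sigma^2\}$, where
$$
\mu=\frac{\sigma_V^2y+\tau(\beta_0+\beta_1^Tw+\beta_2^Tq)}{\sigma_V^2+\tau},\qquad
\sigma^2=\frac{\tau\sigma_V^2}{\sigma_V^2+\tau},\qquad b=\frac{\sigma\beta_1}{\sigma_V^2}.
$$
The face-value law is $N(\mu,\sigma^2)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $L(x)$ be the $N(0,\sigma_V^2+\tau)$ density at $y-\beta_0-\beta_1^Tx-\beta_2^Tq$. For a Borel set $B$ put
$$
k_B(\Delta)=\int_B\phi(u-\Delta)\,du-p .
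$$
The set $\mu+\sigma B$ has coverage error $e(B)=\Psi(B)/D$, where
$$
\Psi(B)=\int k_B\{b^T(x-w)\}L(x)f_U(w-x)\,dG(x),\qquad D=\int L(x)f_U(w-x)\,dG(x). \tag{2.3}
$$
Equivalently, $e(B)$ is the mean of $k_B(\Delta)$ given $(q,w,y)$, with $\Delta=b^T(X-w)$.

### 2.2 Flat sets

To motivate the construction, let $d=1$ and $\gamma=2$. Then $f_U-f_U''$ is a unit point mass at zero. For smooth $\psi$ that is bounded together with its derivatives, this gives
$$
\int\psi(x)f_U(w-x)\,dG(x)=\psi(w)f_W(w)+E\big[f_U(W-w)\{2\,\mathrm{sgn}(W-w)\psi'(W)-\psi''(W)\}\big].
$$
See Raphan and Simoncelli (2011) and Torres (2026) for identities of this kind. The last term can be estimated by a sample mean. The only difficult quantity is the density value $f_W(w)$, and it drops out of $\Psi(B)$ when $k_B(0)=0$.

In higher dimensions, derivatives of $k_B$ must vanish too. With $\mathrm{He}_l$ the monic Hermite polynomials, put
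$$
a_l(B)=k_B^{(l)}(0)=\int(1_B-p)\,\mathrm{He}_l\,\phi .
$$
Call $B$ *flat of order* $m$ if $a_l(B)=0$ for all $l<m$. This requirement is similar in spirit to higher-order orthogonality of estimating equations (Mackey et al., 2018).

Let $\mathcal C_N$ be the class of unions of at most $N$ intervals, bounded or not, with null sets ignored. It is compact in the metric $\int|1_B-1_{B'}|\phi$. The next lemma belongs to the classical theory of Markov's moment problem (Karlin and Studden, 1966; Krein and Nudel'man, 1977). Appendix A proves the form we need.

**Lemma 1.** *(i) The map $a=(a_0,\dots,a_{2N-1})$ is a homeomorphism from $\mathcal C_N$ onto a convex set containing $0$. Hence, for $B\in\mathcal C_N$ and $\lambda\in[0,1]$, there is a unique $B[\lambda]\in\mathcal C_N$ with $a(B[\lambda])=\lambda a(B)$. The set $B^0=B[0]$ does not depend on $B$.*

*(ii) For each $m\ge0$, exactly one set $A_m$ is flat of order $m$, has $m$ finite endpoints and contains a right half-line. It maximises $a_m$ among sets flat of order $m$. For $\Delta\ne0$, $k_{A_m}(\Delta)$ has the sign of $\Delta^m$.*

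*(iii) For $\lambda<1$, the set $B[\lambda]$ is bounded and has $2N$ distinct endpoints, which are smooth in $\lambda$. The function $k_{B[\lambda]}(\Delta)$ is convex in $\lambda\in[0,1]$, and $k_{B^0}(\Delta)<0$ for $\Delta\neq0$.*

Define three members of $\mathcal C_N$ by
$$
B^+=A_{2N-1},\qquad B^-=-A_{2N-1},\qquad B^*=A_{2N-2},
$$
and put $e^\pm=e(B^\pm)$. Call $(q,w,y)$ *easy* if $\max(e^+,e^-)>0$, and *hard* if $\max(e^+,e^-)<0$. Set $m_*=2N-1$ at easy points and $m_*=2N-2$ at hard points.

When $N=1$, we have $B^+=[-z,\infty)$, $B^-=(-\infty,z]$ and $B^*=\mathbb R$, where $z=\Phi^{-1}(p)$. A point is then hard when both one-sided face-value intervals undercover.

At a hard or easy point,
$$
m_*\ \text{ is the highest order of flatness of any } B\in\mathcal C_N \text{ with } e(B)=0. \tag{2.4}
$$
To see this, note that $\Delta$ is not almost surely zero, so that $e(B^0)<0<e(B^*)$. The path $B^*[\lambda]$ therefore contains a zero of $e$. At an easy point, so does one of the paths $B^\pm[\lambda]$. By parts (i) and (ii), these two paths contain every member of $\mathcal C_N$ that is flat of order $2N-1$. At a hard point, convexity makes $e$ negative along both. Finally, $B^0$ is the only member that is flat of order $2N$.

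### 2.3 Prediction sets

Let $\hat\theta$ be the moment estimator in Appendix B. We use the deconvolution estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990),
$$
\hat f_X(x)=\frac1{(2\pi)^dn}\sum_{j=1}^n\int e^{it^T(W_j-x)}\,\frac{\phi_K(ht)}{\phi_U(t)}\,dt,\qquad 0<h\le1 .
$$
Here $\phi_K$ is real, even and infinitely differentiable, equals $1$ for $|t|\le1/2$, and vanishes for $|t|\ge1$. Define $\hat\mu$, $\hat\sigma$ and $\hat\Psi$ by substituting $\hat\theta$ for $\theta$ and $\hat f_X(x)\,dx$ for $dG(x)$. These are the ingredients used by DDHW; what changes is the choice of set.

1. Put $B^\circ=B^+$ if $\hat\Psi(B^+)>0$. Otherwise put $B^\circ=B^-$ if $\hat\Psi(B^-)>0$. If neither holds, put $B^\circ=B^*$.
2. Let $\hat\lambda$ be the smallest minimiser of $|\hat\Psi(B^\circ[\lambda])|$ over $[0,1]$.
3. Report $\hat C=\hat\mu+\hat\sigma B^\circ[\hat\lambda]$.

The three paths depend only on $N$ and $\alpha$. When $N=1$, following $B^\pm[\lambda]$ moves probability from one tail to the other while holding face-value coverage at $p$.

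## 3 Theoretical properties

### 3.1 Conditions

Let $\Theta$ be a compact convex set of parameters on which $\sigma_V^2>0$. For a constant $M$, let $\mathcal G$ be the class of distributions with $E|X|^4\le M$ and with all eigenvalues of $\mathrm{var}(X)$ at least $1/M$. Throughout we assume (2.1), (2.2) and the following:

> $\theta\in\Theta$; $G\in\mathcal G$; the $\tau_j$ are bounded; and $Q$ has a fixed distribution with finite fourth moments and nonsingular covariance matrix. (3.1)

For $s>0$, let $\|g\|_s$ be the Hölder norm on $\mathbb R^d$. It bounds the derivatives of $g$ up to order $\lceil s\rceil-1$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. For the minimax results we fix $\theta_0\in\Theta$ and a density $g_0$ such that

> $\beta_1\ne0$ at $\theta_0$; $g_0(w)>0$; $\|g_0\|_s<M$; and $g_0$ satisfies the inequalities defining $\mathcal G$ strictly. (3.2)

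Let $\mathcal P$ consist of the pairs $(\theta,G)\in\Theta\times\mathcal G$ for which $G$ has a density $g$ with $\|g\|_s\le M$ and $|\theta-\theta_0|+\int|g-g_0|\le\varepsilon_0$. Put $\ell=s+\gamma$ and
$$
r_{n,m}=\begin{cases}n^{-(\ell+m)/(2\ell+d)}&\text{if }2m<d,\\ (n^{-1}\log n)^{1/2}&\text{if }2m=d,\\ n^{-1/2}&\text{if }2m>d.\end{cases}
$$

### 3.2 Location of the hard points

**Theorem 1.** *Assume that $\beta_1\ne0$.*

*(i) Fix $q$ and $w$. If $\beta_1^T(X-w)$ takes each sign with positive probability, there are finite $y_-$ and $y_+$ such that $e^+$ has the sign of $y-y_+$ and $e^-$ has the sign of $y_--y$. The hard points are then those with $y_-<y<y_+$. Otherwise every $y$ is easy.*

*(ii) Let $N=1$. In the first case of (i), $0<y_+-y_-\le z\tau/\sigma$. In either case,*
$$
P\{(Q,W,Y)\text{ is not easy}\mid Q=q,W=w\}\le2\Phi\Big(\frac{z\sqrt\tau}{2\sigma_V}\Big)-1 .
$$

*(iii) Let $N=d=1$, and fix $q$ and $y$. The hard values of $w$ form a nonempty open set, and every $w$ with $|w|$ large enough is easy. If $G$ is symmetric about zero and $y=\beta_0+\beta_2^Tq$, then $w=0$ is hard.*

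*(iv) For any $N$ and $d$, the point is hard if $G$ has a density symmetric about $w$, $y=\beta_0+\beta_1^Tw+\beta_2^Tq$, and $\sigma_V$ is small enough.*

For example, take $N=1$ and $\alpha=0.05$. Whatever $G$ may be, an area is easy with probability at least $0.41$ when $\tau=\sigma_V^2$, and at least $0.68$ when $\tau=\sigma_V^2/4$.

### 3.3 Optimal rates of coverage error

The next theorem is our main result.

**Theorem 2.** *Assume (3.2), and suppose that $(q,w,y)$ is hard or easy under $(\theta_0,g_0)$. For all sufficiently small fixed $\varepsilon_0>0$, as $n\to\infty$,*
$$
\inf_{\tilde C}\ \sup_{\mathcal P}\ E|\mathrm{err}(\tilde C)|\ \asymp\ r_{n,m_*},
$$
*where the infimum is over all procedures with values in $\mathcal C_N$. In both cases, $\hat C$ attains this rate with $h=n^{-1/(2\ell+d)}$.*

For $N=d=1$, the rate is $n^{-\ell/(2\ell+1)}$ at hard points and $n^{-1/2}$ at easy points. In the symmetric setting of Theorem 1(iii), with $g_0$ positive, the optimal rate is thus nonparametric near $w=0$ and parametric for large $|w|$. This is a valid counterpart of the phenomenon described by DDHW.

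Flatness is necessary for a faster rate, whatever the shape of the set.

**Theorem 3.** *Assume (3.2), and let $m\ge0$ and $\varepsilon_0>0$. If a sequence of data-driven Borel sets satisfies $\sup_{\mathcal P}E|\mathrm{err}(\tilde C)|=o(r_{n,m})$, then under $(\theta_0,g_0)$,*
$$
a_l\{(\tilde C-\mu)/\sigma\}\to0\quad\text{in probability, for }0\le l\le m .
$$

Take $m=0$. A consistent estimator of the equal-tailed interval, or of a shortest interval, cannot improve on $n^{-\ell/(2\ell+d)}$ over $\mathcal P$ unless that interval happens to have face-value coverage $p$.

For $N=1$ and an easy point, exactly one interval has coverage $p$ under both laws. This follows from Lemma 1(iii) and the inequality $e^++e^-<0$, proved in Section 4.1. Every interval procedure that improves on $n^{-\ell/(2\ell+d)}$ must converge to it. Its extra length is therefore unavoidable. That length tends to infinity as $y$ approaches the hard band, since the root $\lambda$ then tends to $1$.

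We can also locate the difficulty in Theorem 1 of DDHW. Adding $c$ to $w$ and to each $W_j$ translates $\hat f_X$, replaces $\hat\beta_0$ by $\hat\beta_0-c\hat\beta_1$, and leaves their estimated conditional distribution unchanged. The variance they compute at $w=0$ must therefore apply at every $w$. In Step 5 of their Appendix F, the term $R_{64}$ is taken to be $O(1)$, although it integrates a product of two sinusoids of equal frequency over a range of order $1/h$. We do not use their theorems.

### 3.4 Parametric rates without smoothness

When the rate in Theorem 2 is $n^{-1/2}$, it holds even for discrete $G$, and the bandwidth need only be small enough.

**Theorem 4.** *Either let $m=2N-2$ and $\mathcal P'=\Theta\times\mathcal G$, or let $m=2N-1$ and let $\mathcal P'$ be the subset on which $\max(e^+,e^-)\ge\eta$, for a fixed $\eta>0$. Suppose that $2m>d$.*

*(i) If $h\le n^{-1/2}$, then $\sup_{\mathcal P'}E\{\mathrm{err}(\hat C)^2\}=O(n^{-1})$.*

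*(ii) If $h\le n^{-1}$, then for each $(\theta,G)\in\mathcal P'$ with $\theta$ interior to $\Theta$ and $e^+e^-\ne0$,*
$$
P(T\in\hat C\mid Q=q,W=w,Y=y)=1-\alpha+O(n^{-1}).
$$

Part (ii) averages over the data from the other areas, which is the coverage criterion of DDHW. The best order they indicate for their interval at $w=0$ is $n^{-\ell/(\ell+1)}$.

By part (i), the rate $n^{-1/2}$ is attained at every point if $N>1+d/4$. If $N\le1+d/4$, Theorems 1(iv) and 2 give parameter values and points at which it is unattainable. In particular, two intervals always suffice for up to three noisy covariates.

These results do not cover normal measurement errors, or errors with independent Laplace coordinates when $d\ge2$. We have not studied finite-sample performance.

## 4 Technical arguments

Write $\langle t\rangle=1+|t|$ and $\mathcal Ff(t)=\int e^{it^Tx}f(x)\,dx$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\nu,\nu'$ denote multi-indices.

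The density $f_U(u)$ is proportional to $|u|^{(\gamma-d)/2}K_{(\gamma-d)/2}(|u|)$, where $K$ here is the modified Bessel function. It is positive, bounded and continuous, and has exponential tails. The derivative formula and large-argument expansion of the Bessel function give
$$
f_U(u+x)\asymp f_U(u)\quad(|x|\le1),\qquad |\partial^\nu f_U(u)|\le C_\nu f_U(u)\quad(|u|\ge1). \tag{4.1}
$$
From (2.2) and $\langle t\rangle\le\langle\xi\rangle\langle t+\xi\rangle$,
$$
|\partial^\nu\phi_U(t+\xi)|\le C_\nu\langle\xi\rangle^{\gamma+|\nu|}\langle t\rangle^{-\gamma-|\nu|}. \tag{4.2}
$$
Each derivative of $k_B$ is bounded uniformly in $B$. Taylor's formula with integral remainder therefore gives
$$
k_B(\Delta)=\sum_{l<m}a_l(B)\frac{\Delta^l}{l!}+\Delta^mk_{B,m}(\Delta), \tag{4.3}
$$
where $k_{B,m}$ and each of its derivatives are bounded uniformly in $B$. Since $\mathcal G$ is tight, $c\le D\le C$ on $\Theta\times\mathcal G$.

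### 4.1 Proof of Theorem 1

Write $k^\pm=k_{B^\pm}$. Then $k^-(\Delta)=k^+(-\Delta)$, and $k^+(\Delta)$ has the sign of $\Delta$.

*Part (i).* Let $\Pi$ be the law of $\Delta$ given $(q,w,0)$. It has all exponential moments. By the form of $L$, the law of $\Delta$ given $(q,w,y)$ is proportional to $e^{t\Delta}\Pi(d\Delta)$, with $t=y\sigma/\tau$. So $e^\pm$ has the sign of
$$
I^\pm(t)=\int k^\pm(\Delta)e^{t\Delta}\,\Pi(d\Delta).
$$
If $\Delta$ takes both signs, $I^+$ increases strictly from $-\infty$ to $\infty$, and $I^-$ decreases strictly from $\infty$ to $-\infty$. Their zeros $t_\pm$ give $y_\pm=t_\pm\tau/\sigma$. Otherwise, since $\Delta$ is nondegenerate, one of $I^\pm$ is always positive.

*Part (ii).* Here $k^+(\Delta)=\Phi(z+\Delta)-\Phi(z)$. Since $z>0$, we have $k^++k^-<0$ away from zero. Hence $e^++e^-<0$, so that $I^-(t_+)<0$ and $t_-<t_+$.

For $\Delta>0$,
$$
e^{z\Delta}k^+(\Delta)+k^-(\Delta)=\phi(z)\int_0^{\Delta/2}\big\{e^{z(\Delta-u)}-e^{zu}\big\}\big\{e^{-u^2/2}-e^{-(\Delta-u)^2/2}\big\}\,du\ge0 .
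$$
Replacing $\Delta$ by $-\Delta$ multiplies the left side by $e^{-z\Delta}$, so it is nonnegative for all $\Delta$. Thus $I^+(t_-+z)\ge-I^-(t_-)=0$, and $t_+\le t_-+z$.

Given $(Q,W,X)$, the variable $Y$ is normal with variance $\sigma_V^2+\tau$. An interval of length $z\tau/\sigma$ therefore has probability at most $2\Phi\{z\sqrt\tau/(2\sigma_V)\}-1$.

*Part (iii).* By (4.1), $ce^{-C|x|}\le f_U(w-x)/f_U(w)\le Ce^{C|x|}$. The function $L$ has Gaussian decay and does not involve $w$. The conditional laws of $X$ are therefore tight as $w$ varies. It follows that $e^+\to\alpha$ at one end of the $w$-axis and $e^-\to\alpha$ at the other.

The sets $\{w:e^+\ge0\}$ and $\{w:e^-\ge0\}$ are closed and nonempty. They are disjoint because $e^++e^-<0$, so they do not cover $\mathbb R$. In the symmetric case, $e^+=e^-$ at $w=0$, and so both are negative.

*Part (iv).* By symmetry, $e^+=e^-$. As $\sigma_V\to0$, we have $|b|\to\infty$, while the conditional law of $X$ converges in total variation to a law with a density. Since $k^+(\infty)=\alpha$ and $k^+(-\infty)=-p$, we obtain $e^\pm\to(\alpha-p)/2<0$. ∎

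### 4.2 Proof of the upper bound in Theorem 2, and of Theorem 4

From now on we measure $X_j$ and $W_j$ from $w$, so that $w=0$. For general $G\in\mathcal G$ we use the convention $s=-d$, while on $\mathcal P$ the letter $s$ keeps its meaning. Put
$$
R_m(h)=\Big(\frac1n\int_{|t|\le1/h}\langle t\rangle^{-2m}\,dt\Big)^{1/2}+h^{\gamma+m+s}.
$$

*Step 1: A single frequency.* Fix $\nu$ with $|\nu|\ge m$. For $\xi\in\mathbb R^d$, let $F(x)=x^\nu e^{i\xi^Tx}f_U(x)$ and
$$
\Xi_\nu(\xi)=\int F\hat f_X-\int F\,dG .
$$
The Fourier transform of $F$ is $\chi(t)=(-i\partial)^\nu\phi_U(t+\xi)$. We have $\int F\hat f_X=n^{-1}\sum_jH(W_j)$, where $\mathcal FH(t)=\chi(t)\phi_K(ht)/\phi_U(t)$. Since $f_W\le\sup f_U$, Parseval's identity and (4.2) give
$$
\mathrm{var}\,\Xi_\nu(\xi)\le\frac{C\langle\xi\rangle^C}{n}\int_{|t|\le1/h}\langle t\rangle^{-2m}\,dt .
$$

For the bias, let $h_k=2^{-k}h$, and let $F_k$ have Fourier transform $\chi(t)\{\phi_K(h_{k+1}t)-\phi_K(h_kt)\}$. Then $E\,\Xi_\nu(\xi)=-\sum_{k\ge0}\int F_k\,dG$.

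This transform is supported where $1/2\le h_k|t|\le2$. By (4.2), its derivative of order $\nu'$ is at most $C\langle\xi\rangle^Ch_k^{\gamma+|\nu|+|\nu'|}$ in modulus. Integration by parts gives
$$
|F_k(x)|\le C\langle\xi\rangle^Ch_k^{\gamma+|\nu|-d}\langle x/h_k\rangle^{-A}
$$
for any fixed integer $A$, and we take $A>d+s$.

For general $G$, bound $|\int F_k\,dG|$ by $\sup|F_k|$. On $\mathcal P$, note that all moments of $F_k$ vanish, and that $g$ differs from its Taylor polynomial at zero by at most $C|x|^s$. In both cases, summing over $k$ gives
$$
|E\,\Xi_\nu(\xi)|\le C\langle\xi\rangle^Ch^{\gamma+m+s}. \tag{4.4}
$$
Hence $E|\Xi_\nu(\xi)|^2\le C\langle\xi\rangle^CR_m(h)^2$.

*Step 2: Uniformity over sets and parameters.* We have $\partial^{\nu'}\Xi_\nu=i^{|\nu'|}\Xi_{\nu+\nu'}$. Sobolev's inequality on unit cubes shows that
$$
\sup_\xi\langle\xi\rangle^{-C_1}|\Xi_\nu(\xi)|\le C\sum_{|\nu'|\le d}\int\langle\xi\rangle^{-C_1}|\Xi_{\nu+\nu'}(\xi)|\,d\xi .
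$$
For large enough $C_1$, the right side has root mean square at most $CR_m(h)$, by Step 1 and Minkowski's inequality.

Let $\Lambda$ range over a bounded subset of the Schwartz space on $\mathbb R$, and $\beta$ over a bounded subset of $\mathbb R^d$. Writing $\Lambda$ as a Fourier integral, we deduce that
$$
E\sup_{\Lambda,\beta}\Big|\int x^\nu\Lambda(\beta^Tx)f_U(x)\{\hat f_X(x)\,dx-dG(x)\}\Big|^2\le CR_m(h)^2 . \tag{4.5}
$$

If $B$ is flat of order $m$, then (4.3) gives
$$
k_B(b^Tx)L(x)=(\beta_1^Tx)^m\Lambda_{B,\theta}(\beta_1^Tx), \tag{4.6}
$$
where the functions $\Lambda_{B,\theta}$ form a bounded subset of the Schwartz space. The gradient of the left side in $\theta$ is at most $C\langle x\rangle$, and $\langle x\rangle f_U(x)$ is bounded. Replacing $\theta$ by $\hat\theta$ in (2.3) therefore changes $\Psi(B)$ by at most $C|\hat\theta-\theta|$.

Let $Z_m$ be the supremum of $|\hat\Psi(B)-\Psi(B)|$ over all $B$ flat of order $m$. By (4.5), (4.6) and Appendix B,
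$$
E\big(Z_m^2+|\hat\theta-\theta|^2\big)\le CR_m(h)^2 . \tag{4.7}
$$

*Step 3: Coverage error.* Put $\hat B=B^\circ[\hat\lambda]$. The total variation distance between $N(\mu+\sigma\Delta,\sigma^2)$ and $N(\hat\mu+\hat\sigma\Delta,\hat\sigma^2)$ is at most $C\langle\Delta\rangle|\hat\theta-\theta|$. Hence
$$
|D\,\mathrm{err}(\hat C)-\Psi(\hat B)|\le C|\hat\theta-\theta| .
$$

Suppose that $B^\circ=B^\pm$. Then $\hat\Psi(B^\circ)>0$. Also $\hat\Psi(B^0)\le Z_{2N-1}$, because $\Psi(B^0)\le0$. By continuity along the path, $|\hat\Psi(\hat B)|\le Z_{2N-1}$, and so $|\Psi(\hat B)|\le2Z_{2N-1}\le2Z_{2N-2}$.

Suppose instead that $B^\circ=B^*$. Since $\Psi(B^0)\le0\le\Psi(B^*)$, the path contains a zero of $\Psi$, and so $|\Psi(\hat B)|\le2Z_{2N-2}$. If $\max(e^+,e^-)\ge\eta$, this case occurs only when $Z_{2N-1}\ge\eta D$, and then $|\mathrm{err}(\hat C)|\le1\le Z_{2N-1}/(\eta D)$.

We have shown that
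$$
|\mathrm{err}(\hat C)|\le C\big(Z_m+|\hat\theta-\theta|\big) \tag{4.8}
$$
always holds with $m=2N-2$, and holds with $m=2N-1$ when $\max(e^+,e^-)\ge\eta$.

The quantities $e^\pm$ are jointly continuous in $\theta$ and in $g\in L^1$. At an easy point, the last condition therefore holds throughout $\mathcal P$, for some $\eta$, once $\varepsilon_0$ is small. Since $R_m(n^{-1/(2\ell+d)})\asymp r_{n,m}$, (4.7) and (4.8) prove the upper bound in Theorem 2.

If $2m>d$ and $s=-d$, then $R_m(h)\le Cn^{-1/2}+h$. This proves Theorem 4(i).

*Step 4: Proof of Theorem 4(ii).* Let $B$ be the set that the first step of the procedure would select using $\Psi$. Let $\Gamma(\lambda,\vartheta)$ denote $\Psi(B[\lambda])$ computed at parameter $\vartheta$, and let $\hat\Gamma$ be its version with $\hat f_X$ in place of $G$.

The function $\Gamma(\cdot,\theta)$ is convex, negative at $0$ and positive at $1$. It thus has a unique zero $\lambda_0\in(0,1)$, its derivative there is positive, and $|\Gamma(\lambda,\theta)|\ge c|\lambda-\lambda_0|$.

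With $S$ as in Appendix B, put
$$
\delta_n=|S-ES|+Z_m+\|\hat\Gamma-\Gamma\|_{C^1},
$$
where the norm is taken on a small fixed neighbourhood of $(\lambda_0,\theta)$. By Lemma 1(iii), differentiating (4.6) in $\lambda$ or $\vartheta$ produces only terms of the form covered by (4.5). Hence $E\delta_n^2=O(n^{-1})$.

Suppose that $\delta_n$ is below a small constant. Then $B^\circ=B$, because $e^+e^-\ne0$. Also $\hat\Gamma(\cdot,\hat\theta)$ changes sign, so that $\hat\Gamma(\hat\lambda,\hat\theta)=0$ and $|\hat\lambda-\lambda_0|\le C\delta_n$. Taylor expansion at $(\lambda_0,\theta)$ gives
$$
0=\partial_\lambda\Gamma\,(\hat\lambda-\lambda_0)+\partial_\vartheta\Gamma\,(\hat\theta-\theta)+(\hat\Gamma-\Gamma)(\lambda_0,\theta)+O(\delta_n^2).
$$
The coverage error is a smooth function of $(\hat\lambda,\hat\theta)$ that vanishes at $(\lambda_0,\theta)$, and $\hat\theta$ is a smooth function of $S$ near $ES$. So, for nonrandom $c_1$ and $c_2$,
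$$
\mathrm{err}(\hat C)=c_1^T(S-ES)+c_2(\hat\Gamma-\Gamma)(\lambda_0,\theta)+O(\delta_n^2).
$$
This also holds when $\delta_n$ exceeds the small constant, since every term is then $O(\delta_n^2)$. Taking expectations and using (4.4), we obtain $E\,\mathrm{err}(\hat C)=O(h+n^{-1})$. ∎

### 4.3 Proof of Theorem 3, and of the lower bound in Theorem 2

We perturb $g_0$ in least favourable directions, as is usual for linear functionals (Donoho and Liu, 1991). Several directions are needed here, because the procedure chooses the functional when it chooses the set.

Fix $\theta=\theta_0$ and $h=n^{-1/(2\ell+d)}$. Write $P_0$ for probability under $g_0$, and $|a(B)|_m$ for the Euclidean norm of $(a_0(B),\dots,a_m(B))$. We shall prove that, for all $\delta,\varepsilon>0$, there is $c>0$ such that, for all large $n$ and every procedure $\tilde C$,
$$
P_0\{|a(\tilde B)|_m\ge\delta\}\le\varepsilon+(m+2)\sup_{\mathcal P}P\{|\mathrm{err}(\tilde C)|\ge c\,r_{n,m}\}, \tag{4.9}
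$$
where $\tilde B=(\tilde C-\mu)/\sigma$.

*Step 1: Choice of directions.* Choose a ball about zero, of radius at most $1$, on which $g_0$ is bounded below by a positive constant. Let $\omega$ be a real, smooth function supported in that ball, with $\omega(0)=1$. Define
$$
\rho_B=\frac{\mathcal F\{k_B(b^Tx)L\omega f_U\}}{\phi_U},\qquad
\rho_l=\frac{\mathcal F\{(b^Tx)^lL\omega f_U\}}{l!\,\phi_U}.
$$
For $\psi$ in a bounded subset of the Schwartz space on $\mathbb R^d$, and $|t|\ge1$,
$$
\mathcal F(x^\nu\psi f_U)(t)=\psi(0)(-i\partial)^\nu|t|^{-\gamma}+O(|t|^{-\gamma-|\nu|-1}).
$$
To see this, write $\psi$ as a Fourier integral and apply the mean value theorem and (4.2) to $\partial^\nu\phi_U(t+\xi)-\partial^\nu\phi_U(t)$. Then use $\partial^\nu\{\phi_U(t)-|t|^{-\gamma}\}=O(|t|^{-\gamma-|\nu|-2})$.

Combining this expansion with (4.3), we find that, uniformly in $B$,
$$
\rho_B=\sum_{l\le m}a_l(B)\rho_l+O(|t|^{-m-1}),\qquad \rho_l=\rho_l^\infty+O(|t|^{-l-1}), \tag{4.10}
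$$
where $\rho_l^\infty(t)=L(0)|t|^\gamma(-ib^T\nabla)^l|t|^{-\gamma}/l!$.

The function $\rho_l^\infty$ is homogeneous of degree $-l$ and is nonzero on the ray through $b$. Hence $\rho_0^\infty,\dots,\rho_m^\infty$ are linearly independent on $1\le|t|\le2$. On that annulus, $R^l\rho_l(Rt)\to\rho_l^\infty(t)$ uniformly as $R\to\infty$. For all large $R$ and all real $a_0,\dots,a_m$, it follows that
$$
\int_{R\le|t|\le2R}\Big|\sum_la_l\rho_l\Big|^2\ge c\sum_la_l^2R^{d-2l}\ge cR^{d-2m}\sum_la_l^2 . \tag{4.11}
$$

Let $\Omega=\{R\le|t|\le2^kR\}$, where $k$ is the largest integer with $2^kR\le1/h$. Put $v_n^2=\int_\Omega|t|^{-2m}\,dt$. For fixed $R$, we have $n^{-1/2}v_n\asymp r_{n,m}$.

Adding (4.11) over dyadic annuli shows that the sum in (4.10) has $L^2(\Omega)$ norm at least $c|a(B)|_mv_n$. The remainder has norm at most $Cv_n/R$. Neither constant depends on $R$.

Let $u_0,\dots,u_m$ be an orthonormal basis of the real span of $\rho_01_\Omega,\dots,\rho_m1_\Omega$. All inner products here are real, since the functions satisfy $\rho(-t)=\overline{\rho(t)}$. Fixing $R$ large enough in terms of $\delta$, we obtain
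$$
\max_{l\le m}\Big|\int\rho_B\,\overline{u_l}\Big|\ge c\,v_n\qquad\text{whenever }|a(B)|_m\ge\delta . \tag{4.12}
$$

*Step 2: The alternatives.* Let $f_l$ be the real function with $\mathcal Ff_l=n^{-1/2}u_l/\phi_U$. By the Cauchy–Schwarz inequality, for $0\le s'\le s$,
$$
\int|t|^{s'}|\mathcal Ff_l|\le Cn^{-1/2}h^{-\gamma-s'-d/2}=Ch^{s-s'} .
$$
Hence $\sup|f_l|\le Ch^s$ and $\|f_l\|_s\le C$. Define
$$
g^{(l)}=\frac{g_0+\kappa\omega f_l}{1+z_l},\qquad z_l=\kappa\int\omega f_l=o(1).
$$
For small fixed $\kappa>0$ and large $n$, these are densities and $(\theta_0,g^{(l)})\in\mathcal P$. By Parseval's identity,
$$
(1+z_l)\Psi_{g^{(l)}}(B)-\Psi_{g_0}(B)=\frac{\kappa}{(2\pi)^dn^{1/2}}\int\rho_B\,\overline{u_l}.
$$
Together with (4.12) and $D\le C$, this shows that
$$
|a(B)|_m\ge\delta\quad\Longrightarrow\quad\max_{g\in\{g_0,g^{(0)},\dots,g^{(m)}\}}|e_g(B)|\ge c\,r_{n,m}. \tag{4.13}
$$

*Step 3: Distance between the experiments.* We must account for the information about $G$ in the $Y_j$ as well as in the $W_j$. The pair $(W_j,Y_j-\beta_0-\beta_2^TQ_j)$ is independent of $Q_j$. Under $g_0$ its density is
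$$
\pi_0(u,v)=\int f_U(u-x)L_v(x)g_0(x)\,dx,
$$
where $L_v(x)$ is the $N(0,\sigma_V^2+\tau_j)$ density at $v-\beta_1^Tx$. Restrict this integral to the half of the ball in Step 1 on which $v\beta_1^Tx\ge0$. By (4.1), this gives $\pi_0(u,v)\ge cf_U(u)L_v(0)$.

Under $g^{(l)}$ the density is $(\pi_0+\kappa\pi_1)/(1+z_l)$, where $\pi_1(\cdot,v)=f_U*(\omega L_vf_l)$. Consider the Sobolev norms $\|f\|_{H^{\pm\gamma}}=\|\phi_U^{\mp1}\mathcal Ff\|_2$, for which $\|f_l\|_{H^{-\gamma}}=n^{-1/2}$.

The derivatives of $\omega L_v$ up to order $\lceil\gamma\rceil$ are bounded by $\bar L(v)=Ce^{C|v|}L_v(0)$. Multiplication by $\omega L_v$ therefore has norm at most $C\bar L(v)$ on $H^\gamma$, and by duality on $H^{-\gamma}$. Hence
$$
\int\pi_1(u,v)^2\,du\le Cn^{-1}\bar L(v)^2 .
$$
For $|u|\ge2$, duality and (4.1) also give
$$
|\pi_1(u,v)|\le C\|f_U(u-\cdot)\,\omega L_v\|_{H^\gamma}\|f_l\|_{H^{-\gamma}}\le Cn^{-1/2}f_U(u)\bar L(v).
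$$
Using the first bound for $|u|<2$ and the second elsewhere, we obtain $\iint\pi_1^2/\pi_0\le C/n$, uniformly in $j$.

Each observation thus contributes $\chi^2$ divergence at most $C\kappa^2/n$. The total variation distance between the laws of the whole sample is at most $\{\exp(C\kappa^2)-1\}^{1/2}$. Choose $\kappa$ so that this is below $\varepsilon/(m+1)$. Then (4.13) and a union bound give (4.9).

*Step 4: Completion.* Theorem 3 follows from (4.9) and Markov's inequality, since $\delta$ and $\varepsilon$ are arbitrary.

For Theorem 2, take $m=m_*$. By (2.4), the continuous function $|e_{g_0}(B)|+|a(B)|_m$ has no zero on the compact space $\mathcal C_N$. It is therefore at least $2\delta$, for some $\delta>0$. For any procedure with values in $\mathcal C_N$,
$$
1\le P_0\{|\mathrm{err}(\tilde C)|\ge\delta\}+P_0\{|a(\tilde B)|_m\ge\delta\}.
$$
Apply (4.9) with $\varepsilon=1/2$. Since $c\,r_{n,m}\le\delta$ for large $n$,
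$$
\sup_{\mathcal P}P\{|\mathrm{err}(\tilde C)|\ge c\,r_{n,m}\}\ge\frac1{2(m+3)} .
$$
This proves the lower bound. ∎

## A Proof of Lemma 1

We use two facts about a bounded function $\psi$ that is orthogonal, under the weight $\phi$, to all polynomials of degree less than $m$.

**(a)** If $\psi$ is not null, it has at least $m$ sign changes. Otherwise some nonzero polynomial of degree less than $m$ would have a nonnegative product with it.

**(b)** Suppose that $\psi(u)\prod_{l=1}^m(u-u_l)\ge0$ for distinct $u_1,\dots,u_m$, and that $\psi$ is not null. Then $\int\psi(u)\phi(u-\Delta)\,du$ has the sign of $\Delta^m$ for $\Delta\ne0$. Indeed, $\phi(u-\Delta)=e^{-\Delta^2/2}e^{\Delta u}\phi(u)$, and we may subtract from $e^{\Delta u}$ its interpolating polynomial at the $u_l$. The difference equals $\Delta^me^{\Delta u'}\prod_l(u-u_l)/m!$ for some $u'$ depending on $u$.

Extend $a_l$ to measurable $f:\mathbb R\to[0,1]$ by putting $f$ in place of $1_B$, and let $\mathcal K_m$ be the range of $(a_0,\dots,a_m)$. This set is convex, and it is compact by weak compactness in $L^2(\phi)$. For a nonzero polynomial $P$, the unique maximiser of $\int(f-p)P\phi$ is $1_{\{P>0\}}$, and the maximum is positive. Hence $0$ is interior to $\mathcal K_m$.

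*Part (i).* If $B\ne B'$ belong to $\mathcal C_N$, then $1_B-1_{B'}$ has at most $2N-1$ sign changes, because $2N$ changes would force one of the sets to have $N+1$ components. By (a), the map $a$ is injective.

Let $v$ be interior to $\mathcal K_{2N-1}$, and let $f$ minimise $a_{2N}$ subject to $a(f)=v$. The minimum is a convex function of $v$, so it has a subgradient at $v$. Therefore $f$ minimises $\int fP\phi$ without the moment constraints, for some monic $P$ of degree $2N$. Thus $f$ is the indicator of $\{P<0\}\in\mathcal C_N$. Since $\mathcal C_N$ is compact and $a$ is continuous, $a$ is a homeomorphism onto $\mathcal K_{2N-1}$.

*Part (ii).* Take the boundary point $(0,\dots,0,c)$ of $\mathcal K_m$ with $c>0$. A supporting hyperplane shows that it is attained only by a set $A_m=\{P>0\}$, where $P\neq0$ has degree at most $m$. By (a), this set has exactly $m$ endpoints. The integral $\int(1_{A_m}-p)P\phi$ is positive and equals $c$ times the leading coefficient of $P$. So $A_m$ contains a right half-line.

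Any set with the stated properties is $\{P>0\}$ for a monic $P$ of degree $m$. It therefore maximises $a_m$ among functions flat of order $m$, and so equals $A_m$. The sign of $k_{A_m}$ follows from (b).

*Part (iii).* For $\lambda<1$, the function $1_{B[\lambda]}-p-\lambda(1_B-p)$ is positive on $B[\lambda]$, negative elsewhere, and orthogonal to polynomials of degree less than $2N$. By (a), $B[\lambda]$ has $2N$ distinct finite endpoints $u_j$, so it is bounded. The Jacobian of $a$ in these endpoints has entries $\pm\mathrm{He}_l(u_j)\phi(u_j)$ and is nonsingular. The inverse function theorem gives smoothness.

Applying (b) to $p-1_{B^0}$ shows that $k_{B^0}<0$ away from zero. Finally, let $\lambda=t\lambda_1+(1-t)\lambda_2$, with $0<t<1$ and $\lambda_1\ne\lambda_2$. The function $t1_{B[\lambda_1]}+(1-t)1_{B[\lambda_2]}-1_{B[\lambda]}$ is nonpositive on $B[\lambda]$ and nonnegative elsewhere, and it is orthogonal to polynomials of degree less than $2N$. Convexity follows from (b). ∎

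## B Estimating $\theta$

We use the usual corrected moment estimator (Fuller, 1987). Let $\tilde W_j=(1,W_j^T,Q_j^T)^T$, and let $\Sigma_U$ have $\mathrm{var}(U)$ in the block corresponding to $W_j$ and zeros elsewhere. Let $S=(S_1,S_2,S_3)$ consist of the sample means of $\tilde W_j\tilde W_j^T-\Sigma_U$, $\tilde W_jY_j$ and $Y_j^2-\tau_j$. Define $\hat\theta$ as the projection onto $\Theta$ of
$$
\big(S_1^{-1}S_2,\ S_3-S_2^TS_1^{-1}S_2\big),
$$
and as a fixed point of $\Theta$ if $S_1$ is singular.

The mean $ES$ does not depend on $n$, and the displayed function equals $\theta$ there. By (3.1), $ES$ is bounded and $ES_1$ is uniformly positive definite. The function is therefore smooth, with uniformly bounded derivatives, within a fixed distance of $ES$. Since $\Theta$ is convex and bounded, $|\hat\theta-\theta|\le C|S-ES|$ always holds. The fourth-moment conditions give $E|S-ES|^2\le C/n$, uniformly on $\Theta\times\mathcal G$. If $\theta$ is interior to $\Theta$, the projection has no effect near $ES$, so $\hat\theta$ is a smooth function of $S$ there.
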